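\documentclass[11pt]{scrartcl}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{sperner}{Sperner's lemma}

\title{Almost Fair Contiguous Allocations of Indivisible Goods: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suksompong showed that if indivisible items lie on a line and agents have nonnegative additive utilities, then each of proportionality, equitability, and envy-freeness can be approximated by a contiguous allocation, with an error of at most one or two times the largest utility for an item. We derive all three guarantees from one short argument whose only tool is Sperner's lemma. Agents evaluate a piece by the worst of $n$ shifted roundings, where $n$ is the number of agents, and the $n-1$ cuts leave one of these roundings undisturbed. For monotone utilities, the same argument yields the stronger known theorems that contiguous allocations can be made envy-free up to one item, or equitable up to one item with optimal egalitarian welfare. It needs no limit, rounding algorithm, or case analysis of boundary items.
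\end{abstract}

\section{Introduction}

How fairly can a row of offices, or a sequence of time slots, be shared if everyone must receive an unbroken stretch? Exact fairness is out of reach, since a single desirable item has to go to a single agent. The main result of Suksompong \cite{Suk19} is that indivisibility and contiguity never cost much more than they do in this example. Suppose that $n$ agents have nonnegative additive utilities. Let $u_{i,\max}$ be the largest utility of agent $i$ for an item, and let $u_{\max}=\max_i u_{i,\max}$. Then each of the following is achieved by some contiguous allocation.

\begin{itemize}
\item \emph{Proportionality} \cite[Theorem 1]{Suk19}. Each agent $i$ falls short of a $1/n$ share of her total utility by at most $\frac{n-1}{n}\cdot u_{i,\max}$.
\item \emph{Equitability} \cite[Theorems 2 and 3]{Suk19}. The utilities of any two agents differ by at most $u_{\max}$. In addition, one may either prescribe the order of the agents on the line, or require the smallest utility to be as large as any contiguous allocation permits.
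\item \emph{Envy-freeness} \cite[Theorems 4 and 5]{Suk19}. The envy of each agent $i$ is less than $2u_{i,\max}$ (provided that $u_{i,\max}>0$), and at most $u_{i,\max}$ when $n=2$.
\end{itemize}

The original proof consists of four separate arguments: a moving knife, a local search with a potential function, an induction on the agents, and an appeal to Stromquist's cake-cutting theorem \cite{Str80}.

In this paper, we replace all four by one proposition, from which each guarantee follows in a few lines. The idea is as follows. Cuts at real positions can be rounded by adding a common shift to all of them and then rounding down. We allow $n$ shifts, and let an agent value a piece by its worst rounding. Whichever shift is used in the end, this value is correct up to one item. Sperner's lemma provides $n$ nearby ways of cutting in which the agents choose different pieces. Each of the $n-1$ cuts varies so little that it disturbs at most one shift, so some shift rounds all $n$ ways of cutting to the same allocation.

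The argument bounds the envy by $u_{i,\max}$ for every $n$. In fact it proves the later theorem of Igarashi \cite{Iga23} on envy-freeness up to one item (EF1), and the existence part of the theorem of Misra et al.\ \cite{MSVV21} on equitability up to one item (EQ1), both for monotone utilities. Our contribution is the proof, as these statements are known. Table~\ref{table:comparison} compares it with earlier ones. We are concerned only with existence, and do not revisit the running times or the price of fairness bounds in \cite{Suk19}.

\begin{table}
\centering
\small
\begin{tabular}{|p{2.6cm}||p{2.4cm}|p{3.9cm}|p{3.9cm}|}
\hline
Proof & Guarantee & Value of a piece & After Sperner's lemma \\ \hline\hline
Suksompong \cite{Suk19}, via \cite{Su99} & $2u_{\max}$, additive utilities & Linear interpolation & Pass to a limit, then round down \\ \hline
Igarashi \cite{Iga23} & EF1, monotone utilities & Four cases for inner pieces, separate rules for outer ones & Left-to-right rounding algorithm, verified by cases \\ \hline
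Bil\`o, Loebl, and Vinci \cite{BLV26} & EF1, monotone utilities (and extensions) & Median of three bundles, with items split into thirds & Dedicated rounding procedure \\ \hline
This work & EF1, monotone utilities & Minimum over shifts & Pick a shift by pigeonhole \\ \hline
\end{tabular}
\caption{Proofs of approximate envy-freeness for any number of agents.}
\label{table:comparison}
\end{table}

\subsection{Related work}

Our use of Sperner's lemma, with every vertex of a triangulation owned by an agent, is the method of Simmons and Su \cite{Su99} for proving Stromquist's theorem. Suksompong's rounding step is very short once that theorem is granted. We do not assume the theorem, and we omit the limiting step in its proof.

Bil\`o et al.\ \cite{BCF22} brought the Simmons--Su method to indivisible items by letting agents choose according to \emph{virtual valuations}. They obtained EF1 for at most four agents and envy-freeness up to two items in general. They also showed that their allocations give every agent her maximin share; part (b) of our Proposition~\ref{prop:main} is a version of that observation. The closest work to ours is that of Igarashi \cite{Iga23}, who obtained EF1 for any number of agents. The plan of confining a virtual value between the utilities of a block with and without an end item comes from these two papers, and our inequality \eqref{eq:sandwich} plays the role of \cite[Lemma 1]{Iga23}. That lemma is proved by going through the types of piece, the outcomes of a rounding algorithm, and the positions of two knives. Sun and Li \cite{SL26} carried out a similar analysis for chores.

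For equitability, Misra et al.\ \cite{MSVV21} gave a three-phase polynomial-time algorithm that finds an EQ1 allocation with optimal egalitarian welfare for a given order. Bil\`o, Loebl, and Vinci \cite{BLV26} treated both equitability and envy-freeness by Sperner's lemma, in a framework that also covers non-monotone utilities.

Rounding several numbers at a common threshold is a standard device. What we have not seen before in this setting is the minimum over shifts as a virtual value, together with the choice of a shift by the pigeonhole principle.

\section{Preliminaries}

The agents are $N=\{1,\dots,n\}$ and the items, from left to right, are $M=\{1,\dots,m\}$. We assume $n\geq 2$ and $m\geq 1$, as the other cases are trivial. A \emph{block} is a possibly empty set of consecutive items. A \emph{division} $(B_1,\dots,B_n)$ is a partition of $M$ into $n$ blocks, listed from left to right. A \emph{contiguous allocation} $(M_1,\dots,M_n)$ hands out the blocks of a division in some order, with agent $i$ receiving $M_i$.

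A utility function $u:2^M\to\mathbb{R}$ is \emph{monotone} if $u(\emptyset)=0$ and $u(S)\leq u(S')$ whenever $S\subseteq S'$. It is \emph{additive} if $u(S)=\sum_{g\in S}u(\{g\})$ for all $S$. Every agent $i$ has a monotone utility function $u_i$; additivity is needed only for proportionality. We put
\[
u_{i,\max}=\max_{S\subseteq M,\ g\in M}\bigl(u_i(S\cup\{g\})-u_i(S)\bigr)
\qquad\text{and}\qquad
u_{\max}=\max_{i\in N}u_{i,\max},
\]
which agrees with the introduction in the additive case. The \emph{egalitarian welfare} of an allocation is $\min_i u_i(M_i)$.

For a nonempty block $B$, let $u^-(B)$ be the smaller of the utility of $B$ without its first item and the utility of $B$ without its last item, and let $u^-(\emptyset)=0$. By definition,
\begin{equation}
\label{eq:oneitem}
u_i^-(B)\geq u_i(B)-u_{i,\max}.
\end{equation}

\begin{definition}
A contiguous allocation is \emph{EF1} if $u_i(M_i)\geq u_i^-(M_j)$ for all $i,j\in N$. It is \emph{EQ1} if $u_i(M_i)\geq u_j^-(M_j)$ for all $i,j\in N$.
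\end{definition}

The ways of cutting the interval $[0,m]$ into $n$ pieces form the $(n-1)$-dimensional simplex
\[
\Delta=\{x=(x_0,\dots,x_n): 0=x_0\leq x_1\leq\dots\leq x_n=m\},
\]
whose $j$th facet is given by $x_{j-1}=x_j$. We call the $(n-1)$-dimensional simplices of a triangulation of $\Delta$ its \emph{cells}. The one result that we quote is the following \cite{Spe28}.

\begin{sperner}
Suppose that every vertex $x$ of a triangulation of $\Delta$ has a label $j\in N$ for which $x_{j-1}<x_j$. Then the $n$ vertices of some cell have distinct labels.
\end{sperner}

As in \cite{Su99}, we use arbitrarily fine triangulations in which every vertex has an \emph{owner} in $N$, and the vertices of each cell have distinct owners. To get one, take the barycentric subdivision of any fine triangulation, and let agent $i$ own the barycenters of the faces with $i$ vertices.

\section{Rounding with a Common Shift}

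To treat all three notions at once, we let the utility of a block depend on its place in the division. Think of $f_{ij}$ below as the function with which agent $i$ evaluates the $j$th block from the left. We will need only the cases $f_{ij}=u_i$ and $f_{ij}=u_j$.

\begin{proposition}
\label{prop:main}
Let $f_{ij}$ be a monotone utility function for each $i,j\in N$. There exist a division $(B_1,\dots,B_n)$ and a permutation $\pi$ of $N$ such that for every $i\in N$,
\begin{enumerate}
\item[(a)] $f_{i,\pi(i)}(B_{\pi(i)})\geq f_{ij}^-(B_j)$ for every $j\in N$;
\item[(b)] $f_{i,\pi(i)}(B_{\pi(i)})\geq \min_j f_{ij}(C_j)$ for every division $(C_1,\dots,C_n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $T=\{0,\frac1n,\dots,\frac{n-1}{n}\}$ be the set of \emph{shifts}. Given $x\in\Delta$ and $t\in T$, place each item $g$ at the point $g-t\in(0,m]$ and cut at $x$. This gives a division with blocks
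\[
B_j^t(x)=\{g\in M: x_{j-1}<g-t\leq x_j\}.
\]
Define $v_{ij}(x)=\min_{t\in T}f_{ij}(B_j^t(x))$. The block $B_j^t(x)$ consists of the integers in the window $(x_{j-1}+t,\,x_j+t]$. Changing the shift slides this window by less than $1$, so the block loses at most one item, and that item is at an end. By monotonicity,
\begin{equation}
\label{eq:sandwich}
f_{ij}^-(B_j^t(x))\ \leq\ v_{ij}(x)\ \leq\ f_{ij}(B_j^t(x))\qquad\text{for every }t\in T.
\end{equation}

Take a triangulation of $\Delta$ with owners, so fine that each coordinate varies by less than $1/n$ on each cell. Label a vertex $x$ owned by $i$ with an index $j$ that maximizes $v_{ij}(x)$. All values are nonnegative and a piece of length zero has value zero, so we may choose $j$ with $x_{j-1}<x_j$. Sperner's lemma gives a cell with vertices $x^1,\dots,x^n$ and a permutation $\pi$ such that $x^i$ has owner $i$ and label $\pi(i)$.

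The points $g-t$, for $g\in M$ and $t\in T$, are distinct multiples of $1/n$. As $x$ ranges over the cell, each of the $n-1$ cuts $x_1,\dots,x_{n-1}$ therefore meets at most one of these points. Since there are $n$ shifts, there is a shift $t$ none of whose points is met by any cut. For this $t$, the blocks $B_j:=B_j^t(x)$ are the same throughout the cell. By \eqref{eq:sandwich} and the choice of labels, for all $i,j\in N$,
\begin{equation}
\label{eq:chain}
f_{i,\pi(i)}(B_{\pi(i)})\ \geq\ v_{i,\pi(i)}(x^i)\ \geq\ v_{ij}(x^i)\ \geq\ f_{ij}^-(B_j).
\end{equation}
This proves (a).

For (b), write $C_j=\{c_{j-1}+1,\dots,c_j\}$ with integers $0=c_0\leq\dots\leq c_n=m$. Take the least $j\geq1$ with $c_j\leq x^i_j$. Then $x^i_{j-1}\leq c_{j-1}$, so $C_j\subseteq B_j^s(x^i)$ for every $s\in T$. Hence $v_{ij}(x^i)\geq f_{ij}(C_j)$, and the first two inequalities of \eqref{eq:chain} give (b).
\end{proof}

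Part (a) suffices for all three fairness guarantees. Part (b) is used only for egalitarian welfare.

\section{Proportionality}

Our first consequence is \cite[Theorem 1]{Suk19}, with its exact constant.

\begin{theorem}
\label{thm:prop}
For nonnegative additive utilities, some contiguous allocation satisfies
\[
u_i(M_i)\geq\frac1n\cdot u_i(M)-\frac{n-1}{n}\cdot u_{i,\max}\qquad\text{for all }i\in N.
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:main} with $f_{ij}=u_i$, and let $M_i=B_{\pi(i)}$. By (a) and \eqref{eq:oneitem}, agent $i$ values each of the other $n-1$ blocks at most $u_i(M_i)+u_{i,\max}$. Thus $u_i(M)\leq n\cdot u_i(M_i)+(n-1)\cdot u_{i,\max}$.
\end{proof}

A reader who wants only this theorem does not need Sperner's lemma. The proof in \cite{Suk19} adapts the moving knife of Dubins and Spanier \cite{DS61}, and it can be shortened by the familiar device of placing all marks in advance. Let $a_i=(u_i(M)+u_{i,\max})/n$. For $j=0,\dots,n$, agent $i$ puts her $j$th mark at the end of the shortest prefix worth at least $ja_i-u_{i,\max}$ to her. This prefix is worth at most $ja_i$, so the block between two consecutive marks is worth at least $a_i-u_{i,\max}$, which is the required amount. In round $j=1,\dots,n$, the remaining agent with the leftmost $j$th mark leaves with all remaining items up to that mark. These include the block between her marks $j-1$ and $j$. The last agent also takes any leftover items.

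\section{Equitability}

The next theorem contains both Theorems 2 and 3 of \cite{Suk19}. In this EQ1 form it is due to Misra et al.\ \cite{MSVV21}.

\begin{theorem}
\label{thm:eq}
For monotone utilities and any order of the agents, there is a contiguous EQ1 allocation in that order whose egalitarian welfare is the largest among all contiguous allocations in that order. In particular, $|u_i(M_i)-u_j(M_j)|\leq u_{\max}$ for all $i,j\in N$. For a suitable order, the egalitarian welfare is the largest among all contiguous allocations.
\end{theorem}

\begin{proof}
Number the agents in the given order. Apply Proposition~\ref{prop:main} with $f_{ij}=u_j$, and let $M_k=B_k$. Every $k\in N$ equals $\pi(i)$ for some $i$, so (a) and (b) read
\[
u_k(M_k)\geq u_j^-(M_j)\quad\text{for all }j,
\qquad
u_k(M_k)\geq\min_j u_j(C_j)\quad\text{for all divisions }(C_1,\dots,C_n).
\]
These are EQ1 and optimality for the given order, and \eqref{eq:oneitem} gives the bound $u_{\max}$. For the last claim, use the order of a contiguous allocation with the largest egalitarian welfare.
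\end{proof}

Here too Sperner's lemma can be avoided if only this theorem is wanted. The following argument streamlines the boundary moves of \cite{AD15,Suk19} and the scans of \cite{MSVV21}, removing the induction from the former and the look-ahead from the latter.

Start from an allocation in the order $1,\dots,n$ with the largest egalitarian welfare $w$. Call agent $i$ \emph{trim} if $u_i^-(M_i)\leq w$. It suffices to make everyone trim while keeping all utilities at least $w$. For $i=1,\dots,n-1$ in turn, agent $i$ passes items from her right end to agent $i+1$ for as long as doing so leaves her with utility above $w$. She is then trim. Next, agents $n,\dots,2$ in turn do the same toward the left, and we stop as soon as one of them passes nothing. If this happens, everyone is trim, because the agents to her left are untouched since the first sweep. Otherwise agents $2,\dots,n$ are trim and have utility above $w$. By the maximality of $w$, agent $1$ then has utility exactly $w$, so she is trim as well.

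\section{Envy-freeness}

Finally, we obtain Igarashi's theorem \cite{Iga23}. It contains Theorems 4 and 5 of \cite{Suk19}, as well as the corollary on binary utilities given there.\footnote{The strict bound $2u_{i,\max}$ of \cite[Theorem 5]{Suk19} follows whenever $u_{i,\max}>0$. An agent with $u_{i,\max}=0$ has envy exactly $0$ in every allocation, so for her the bound has to be read as non-strict.}

\begin{theorem}
\label{thm:ef}
For monotone utilities, there is a contiguous EF1 allocation. In particular, $u_i(M_i)\geq u_i(M_j)-u_{i,\max}$ for all $i,j\in N$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:main} with $f_{ij}=u_i$, and let $M_i=B_{\pi(i)}$. Then (a) is the definition of EF1, and \eqref{eq:oneitem} gives the bound.
\end{proof}

For this notion, an efficient procedure like those in the previous two sections is not to be expected. Kawase et al.\ \cite[Theorem 2]{KRS26} showed that finding a contiguous allocation that is envy-free up to two items is PPAD-complete, even for additive utilities in which every item is worth $0$ or $1$. For such utilities, this condition says exactly that the envy is at most $2u_{\max}$. In the computational sense, then, even the original envy bound is as hard as Sperner's lemma.

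An example from \cite{Suk19} shows that nothing is lost in the constants by proving the three theorems together.

\begin{example}
Let all agents have additive utilities with value $1$ for each of $n-1$ items. In every allocation, one agent has utility $0$ and another has at least one item. Hence none of the error terms in Theorems~\ref{thm:prop}, \ref{thm:eq}, and~\ref{thm:ef} can be decreased.
\end{example}

\section{Conclusion and Future Work}

We have derived the approximate fairness guarantees for contiguous allocations of goods from one application of Sperner's lemma. Taking the minimum over shifts makes every rounding accurate up to one item, and having more shifts than cuts makes one rounding common to all agents. We end with two questions about the reach of this argument.

\begin{itemize}
\item Inequality \eqref{eq:sandwich} relies on monotonicity. Is there an equally simple choice of $v_{ij}$ that recovers the results of \cite{BLV26} for non-monotone utilities?
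\item The choice of a shift uses only the number of cuts. Can it shorten rounding arguments in settings where an agent may receive several blocks, or where the items lie on a graph other than a line?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AD15}
Y.~Aumann and Y.~Dombb.
The efficiency of fair division with connected pieces.
\emph{ACM Transactions on Economics and Computation}, 3(4):Article 23, 2015.

\bibitem{BCF22}
V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci, and W.~S. Zwicker.
Almost envy-free allocations with connected bundles.
\emph{Games and Economic Behavior}, 131:197--221, 2022.

\bibitem{BLV26}
V.~Bil\`o, M.~Loebl, and C.~Vinci.
Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations.
arXiv:2503.05695. Preliminary version in \emph{Proceedings of AAAI}, 2026.

\bibitem{DS61}
L.~E. Dubins and E.~H. Spanier.
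How to cut a cake fairly.
\emph{American Mathematical Monthly}, 68(1):1--17, 1961.

\bibitem{Iga23}
A.~Igarashi.
How to cut a discrete cake fairly.
In \emph{Proceedings of AAAI}, 2023. Numbering follows arXiv:2209.01348.

\bibitem{KRS26}
Y.~Kawase, B.~Roy, and M.~A. Sanpui.
PPAD-completeness of contiguous envy-free cake cutting with additive valuations.
arXiv:2610.19690, 2026.

\bibitem{MSVV21}
N.~Misra, C.~Sonar, P.~R. Vaidyanathan, and R.~Vaish.
Equitable division of a path.
arXiv:2101.09794, 2021.

\bibitem{Spe28}
E.~Sperner.
Neuer Beweis f\"ur die Invarianz der Dimensionszahl und des Gebietes.
\emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, 6:265--272, 1928.

\bibitem{Str80}
W.~Stromquist.
How to cut a cake fairly.
\emph{American Mathematical Monthly}, 87(8):640--644, 1980.

\bibitem{Su99}
F.~E. Su.
Rental harmony: Sperner's lemma in fair division.
\emph{American Mathematical Monthly}, 106(10):930--942, 1999.

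\bibitem{Suk19}
W.~Suksompong.
Fairly allocating contiguous blocks of indivisible items.
\emph{Discrete Applied Mathematics}, 260:227--236, 2019. Numbering follows the arXiv version, first posted in July 2017.

\bibitem{SL26}
A.~Sun and B.~Li.
Connected EF1 allocations exist in discrete chore cutting.
In \emph{Proceedings of IJCAI-ECAI}, 2026. arXiv:2609.32545.

\end{thebibliography}

\end{document}
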